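# Local Form Preserving Denoising of Ergodically Localisable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random signal is observed in Gaussian white noise of small known level. We assume that it is localisable at almost every point, with exponents below a known bound and non-trivial local forms that have stationary ergodic increments. The exponents and forms are unknown, and no continuity in location or moment condition is imposed. We construct one randomised scheme for all such signals. It learns the local form from a single path and, for each bounded Lipschitz loss that is constant near infinity, attains the Bayes risk of that form with the exact constant. It also returns a signal with the same local form as the original, in the topology of convergence in measure, down to any fixed power of the noise level. This costs at most a factor 2 in truncated quadratic error. The Bayes constant, the factor 2 and the range of scales are optimal. The results are asymptotic and averaged over location, and the scheme is not computationally efficient.

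## 1 Recalls on local forms and notations

A signal $X$ is a random element of $L^1[0,1]$, extended to $\mathbb R$ by periodicity. Its local Hölder exponent $\alpha_X(u)$ is the supremum of the $\alpha$ for which $X$ is $C^\alpha$ near $u$. We write $X_{u,r}$ for the function $t\mapsto X(u+rt)$, taken modulo additive constants.

Let $\mathcal E$ be $L^1_{\rm loc}(\mathbb R)$ modulo constants. Let $\mathcal E_0$ be the space of measurable functions modulo constants, with convergence in measure on bounded sets. Both spaces are Polish, and on both the map $(a,s,b,z)\mapsto a\,z(s+b\,\cdot)$, $b>0$, is jointly continuous. Consequently, with $\to_P$ denoting convergence in probability,

$$\zeta_n \text{ tight},\quad a_n,b_n\to_P1\quad\Longrightarrow\quad a_n\zeta_n(b_n\cdot)-\zeta_n\to_P0. \tag{1}$$

For a law $Q$, we write $Q\Phi=\int\Phi\,dQ$, and $c\cdot Q$ for the image of $Q$ under multiplication by $c$. The bounded Lipschitz distance between laws is $\rho$. A number $\bar H\ge1$ is fixed throughout.

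**Definition 1.** A *local form* is a pair $(H,P)$, where $0<H<\bar H$ and $P$ is a law on $\mathcal E$ such that:

- $P$ is invariant under $z\mapsto b^{-H}z(b\,\cdot)$ for all $b>0$;
- $P$ is invariant and ergodic under the shifts $z\mapsto z(s+\cdot)$;
- $P$ is not the point mass at $0$.

The set $\mathcal L$ of local forms is a separable metric space for $|H-H'|+\rho(P,P')$.

**Definition 2.** $X$ is *ergodically localisable* if there is a measurable map $u\mapsto(H_u,P_u)\in\mathcal L$ such that, for almost every $u$, the law of $r^{-H_u}X_{u,r}$ on $\mathcal E$ tends to $P_u$ as $r\to0$.

Strong localisability, in the uniform or Skorokhod topology, implies convergence in $\mathcal E$. Under general conditions it also forces stationary increments at almost every point [2]. The substantial assumption is therefore ergodicity. It holds for fractional Brownian motion (fBm), linear fractional stable motion and stable Lévy motion. Definition 2 thus covers the strongly localisable multifractional and multistable motions of [3] that have these forms.

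Finally, $U$ is a uniform point of $[0,1]$, independent of the signal, the noise and any randomisation used by a denoiser.

## 2 Statement of the problem

One observes
$$Y(du)=X(u)\,du+\varepsilon W(du),\qquad u\in[0,1],$$
where $W$ is a standard white noise independent of $X$ and $\varepsilon$ is known. Limits are taken as $\varepsilon\to0$. Near $u$, signal and noise are of the same size at the *cut-off scale* $\delta_u$, and this common size is $s_u$:
$$\delta_u=\varepsilon^{2/(2H_u+1)},\qquad s_u=\delta_u^{H_u}.$$

Echelard and Lévy Véhel [1] showed that wavelet thresholding erases texture below this scale. They asked for a denoiser that stays close to $X$ and also retains its local regularity. Their method restores a Hölder exponent when sufficiently many wavelet coefficients are large. Its intended domain is that of localisable signals, which they treat by experiments, and they give no bound on the error.

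An exponent is only a small part of a texture. Brownian motion and a linear fractional stable motion can share the value $H=1/2$ and look very different. We therefore ask two questions. Can one denoise as accurately as if the local form were known? Can one preserve the whole local form, including at scales hidden by the noise?

The first question requires a benchmark. A *loss* is a Lipschitz function $\ell:\mathbb R\to[0,\infty)$ that is constant outside a bounded interval. An example is $\ell_M(x)=\min(x^2,M)$. An estimator is *equivariant* if adding a constant to the signal adds the same constant to the estimate. For $Z\sim P$, observe $Y(dt)=Z(t)dt+W(dt)$ on $[0,L]$, and put
$$\beta_\ell(P)=\inf_{L>0}\ \inf_{\phi\text{ equivariant}}\frac1L\,\mathbb E\int_0^L\ell\big(\phi(Y,t)-Z(t)\big)\,dt,\qquad \sigma^2(P)=\sup_M\beta_{\ell_M}(P).$$
We call $\beta_\ell(P)$ the *Bayes risk of the form* $P$. The estimator $\phi$ may be nonlinear and may depend on $P$.

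The second question requires a range of scales. A scale $r_u=\varepsilon^{\gamma_\varepsilon(H_u)}$ is *admissible* if the functions $\gamma_\varepsilon$ are uniformly bounded and uniformly Lipschitz on $(0,\bar H)$, and $\sup_H\varepsilon^{\gamma_\varepsilon(H)}\to0$. Examples are $c\,\delta_u$, any positive power of $\delta_u$, and any $r_\varepsilon\to0$ with $r_\varepsilon\ge\varepsilon^K$ for some $K$.

Our main result, Theorem 2, answers both questions positively for ergodically localisable signals, on average over the location. A scheme that knows only $\varepsilon$ and $\bar H$ attains the risk $\beta_\ell(P_u)$, with errors measured in units of $s_u$. It also produces a signal whose enlargements converge in law in $\mathcal E_0$ to $P_u$ at every admissible scale. The truncated quadratic risk of that signal is asymptotically at most $2\sigma^2(P_u)$.

Optimal denoising of self-similar signals has been studied within given models: see [4, 5] for fBm, [6] for exact small-noise constants in a fractional Gaussian model, and [7] for Lévy processes. The exponent of a noisy fBm is estimated in [8]. The recent model-free estimator of [9] targets a global roughness index, with error $O(1/\log n)$ from $n$ samples under pathwise assumptions. These works do not estimate an arbitrary local form.

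Matching a Bayes rule without knowing the prior is the programme of Robbins [10]. Zhang [11] carried it out for rules that treat each wavelet coefficient separately. The closest result to our risk bound is that of Sivaramakrishnan and Weissman [12], who attain the Bayes risk for every bounded stationary sequence sent through a fixed channel. In our setting the law and the relevant scale both vary with location, and stationarity holds only in a limit reached at an unknown speed.

We borrow two further ideas. Coarse scales as a source of clean patches appear in the image denoising method of Zontak, Mosseri and Irani [13]. Blau and Michaeli [14] observed that, for a known prior, a posterior draw has the right law and twice the minimal quadratic error.

The paper is organised as follows. Section 3 shows that localisability itself forces the cut-off scale to be nearly constant on long windows. Section 4 uses this to estimate the local form. Section 5 gives a test that determines over what length the estimate can be trusted. Section 6 defines the denoiser and proves the main theorem. Section 7 describes the limits of any denoiser, with proofs in the appendix.

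## 3 Local forms in a window

In Sections 3 to 6, $X$ is ergodically localisable. Set
$$\lambda=\log(1/\varepsilon),\qquad h=1/\lceil\varepsilon^{-1/(3\bar H+3)}\rceil .$$
Then $\varepsilon\sim h^{3\bar H+3}$ and $\sup_u\delta_u=o(h^3)$. Divide $[0,1]$ into *windows* of length $h$. Let $J$ be the window containing $U$, and let $V$ be a fresh uniform point of $J$. The pair $(U,V)$ is exchangeable.

We need a notion of amplitude that requires no moments. Put
$$N(z)=\inf_c\int_0^1|z-c|,\qquad \chi_a=\frac{N}{N+a}\quad(a>0).$$
If $Q(N>0)>1/2$, the continuous strictly decreasing function $a\mapsto Q\chi_a$ takes the value $1/2$ at a unique point $A(Q)$. At such a law, $A$ is continuous and $A(c\cdot Q)=cA(Q)$ for $c>0$. For other laws set $A(Q)=1$.

**Lemma 1.** *If $(H,P)\in\mathcal L$, then $P(N>0)=1$.*

*Proof.* By stationarity and self-similarity, the probability that $z$ is constant on $[-R,R]$ equals $P(N=0)$ for every $R$. Hence $P(N=0)=P(\{0\})$. This is $0$ or $1$ by ergodicity, and $1$ is excluded. ∎

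For a bounded continuous $\Phi$ on $\mathcal E$, let $\Phi_L(z)=L^{-1}\int_0^L\Phi(z(s+\cdot))\,ds$. This function is also bounded and continuous. Definition 2 and the mean ergodic theorem give, for almost every $u$ and all such $\Phi$,
$$\lim_{L\to\infty}\lim_{r\to0}\mathbb E\big|\Phi_L(r^{-H_u}X_{u,r})-P_u\Phi\big|=0. \tag{2}$$

The condition $H_v-H_u=o(1/|\log|v-u||)$ is a familiar sufficient condition for the localisability of multifractional models [16]. The next lemma shows that a version of it is automatic.

**Lemma 2.** *One has $\rho(P_U,P_V)\to_P0$ and $\lambda(H_U-H_V)\to_P0$.*

*Proof.* Put $a_u=A(P_u)$. Since $U$ and $V$ are uniform and $|U-V|\le h$, Lusin's theorem gives $\rho(P_U,P_V)\to_P0$ and $a_U/a_V\to_P1$.

Consider the non-increasing functions
$$G_u(b)=\frac1{Lh}\int_u^{u+Lh}\chi_b(X_{v,h})\,dv .$$
They satisfy $|G_U-G_V|\le1/L$. Fix $c>1$ and put $b_1=c\,a_Uh^{H_U}$ and $b_2=c^{-1}a_Vh^{H_V}$. We have $P_u\chi_{ca_u}<1/2<P_u\chi_{a_u/c}$. By (2) and dominated convergence, the inequalities
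$$G_U(b_1)<\tfrac12-\tfrac1L,\qquad G_V(b_2)>\tfrac12$$
hold with probability tending to one as $\varepsilon\to0$ and then $L\to\infty$. They imply $G_V(b_1)<G_V(b_2)$, hence $b_1>b_2$.

Exchanging $U$ and $V$ and letting $c\downarrow1$, we obtain $a_Uh^{H_U}/(a_Vh^{H_V})\to_P1$. Thus $(H_U-H_V)\log h\to_P0$, and $|\log h|$ is of order $\lambda$. ∎

For an admissible scale and any random $H'\in(0,\bar H)$, the Lipschitz condition gives
$$\lambda(H'-H_U)\to_P0\quad\Longrightarrow\quad \frac{r'}{r_U}\to_P1,\quad \frac{(r')^{H'}}{r_U^{H_U}}\to_P1,\qquad\text{where } r'=\varepsilon^{\gamma_\varepsilon(H')}. \tag{3}$$

By the *window law* of a quantity indexed by $v$, we mean its distribution when $v$ is uniform in $J$ and all other variables are frozen. It is a random probability measure.

**Lemma 3.** *Let $r_u$ be admissible, with $\sup_ur_u=o(h)$. Let $\hat r,\hat s$ be positive random variables with $\hat r/r_U\to_P1$ and $\hat s/r_U^{H_U}\to_P1$. Then the window law $\mu$ of $\hat s^{-1}X_{v,\hat r}$ satisfies $\rho(\mu,P_U)\to_P0$.*

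*Proof.* Multiplication and dilation act jointly continuously on laws. We may therefore assume $\hat r=r_U$ and $\hat s=r_U^{H_U}$.

Let $\Phi$ be bounded and continuous. Shifting the window gives $|\mu\Phi-\mu\Phi_L|\le2\|\Phi\|_\infty Lr_U/h$. Hence
$$\mathbb E|\mu\Phi-P_U\Phi|\le\mathbb E\big|\Phi_L(r_U^{-H_U}X_{V,r_U})-P_U\Phi\big|+o(1).$$
The variable $r_V^{-H_V}X_{V,r_V}$ converges in law. By Lemma 2, (3) and (1), we may replace $U$ by $V$ on the right at a cost $o(1)$. The result tends to $0$ by (2), on letting $\varepsilon\to0$ and then $L\to\infty$. Countably many functions $\Phi$ determine weak convergence, which finishes the proof. ∎

## 4 Estimating the local form of a noisy signal

We first split the observation, by a standard device used for instance in [17]. Simulate an independent white noise $W'$ and set
$$Y'=Y+\varepsilon\lambda W',\qquad Y''=Y-\varepsilon\lambda^{-1}W'.$$
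These are observations of $X$ in independent white noises, of levels $\varepsilon'\sim\varepsilon\lambda$ and $\varepsilon''\sim\varepsilon$. The local form is learnt from $Y'$, and $Y''$ is then denoised.

Fix a dense sequence $(H^i,P^i)_{i\ge1}$ in $\mathcal L$, called the *library*. Let $\bar X$ be the step function formed by the averages of $Y'$ over consecutive intervals of length $h^4$. In each window, proceed as follows.

1. For $j=2,3$, let $m_j$ be the window law of $\bar X_{v,h^j}$.
2. Put $\check H=\log\big(A(m_3)/A(m_2)\big)/\log h$ and $\check P=h^{-2\check H}\cdot m_2$.
3. Let $(\hat H,\hat P)$ be the first library element for which $\lambda|H^i-\check H|+\rho(P^i,\check P)$ is within $\varepsilon$ of its infimum over $i$.

The last step makes the estimate exactly self-similar, so that it can be used at scales that are never observed. From now on, quantities attached to a window refer to $J$.

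**Theorem 1.** *For every ergodically localisable signal, $\lambda(\hat H-H_U)\to_P0$ and $\rho(\hat P,P_U)\to_P0$.*

*Proof.* Fix $j\in\{2,3\}$. By Lemma 2, the variables $h^{-jH_U}X_{V,h^j}$ are tight in $\mathcal E$. In the rescaled coordinate, $\bar X$ uses a grid of mesh $h^{4-j}\to0$. Averaging over such a grid tends to the identity uniformly on compact subsets of $\mathcal E$, whatever the position of the grid. Moreover, the noise in $\bar X$ has standard deviation $\varepsilon'h^{-2}=o(h^{3\bar H})$ at each point. Therefore
$$h^{-jH_U}(\bar X-X)_{V,h^j}\to_P0\quad\text{in }\mathcal E .$$

With Lemma 3, this yields $\rho(h^{-jH_U}\cdot m_j,P_U)\to_P0$. By Lemma 1 and the continuity of $A$, we get $h^{-jH_U}A(m_j)\to_PA(P_U)$. Taking the ratio for $j=3$ and $j=2$ gives $\lambda(\check H-H_U)\to_P0$, and then $\rho(\check P,P_U)\to_P0$.

By density, the infimum in step 3 is at most $\lambda|H_U-\check H|+\rho(P_U,\check P)$. The triangle inequality concludes the proof. ∎

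## 5 Estimating the block length

We shall denoise by blocks, with $\hat P$ as a prior. The blocks must contain a growing number of cut-off lengths. However, the convergence in Definition 2 can be arbitrarily slow, so we let the data choose this number.

Set
$$\hat\delta=(\varepsilon'')^{2/(2\hat H+1)},\qquad \hat s=\hat\delta^{\hat H},\qquad z_v=\hat s^{-1}X_{v,\hat\delta},$$
and let $\mu$ be the window law of $z_v$. Theorem 1, (3) and Lemmas 2 and 3 give
$$\hat\delta/\delta_U\to_P1,\qquad \hat s/s_V\to_P1,\qquad \rho(\mu,P_U)\to_P0. \tag{4}$$

The letter $k$ denotes a power of two with $2\le k\le\lambda$. Cut $[0,k]$ into $k^2$ cells of length $1/k$. Let $F_k$ be the Euclidean space of vectors of $\mathbb R^{k^2}$ with zero sum, also viewed as step functions on $[0,k]$. For $z\in\mathcal E$, let $z^\circ$ be its representative with mean zero on $[0,k]$, and let $\pi_kz\in F_k$ be the cell averages of $z^\circ$.

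On the block $[v,v+k\hat\delta]$, take the $k^2$ cell averages of $Y''/\hat s$. Let $\bar y_v$ be their mean and $y_v$ their centred part. Since $\hat s^2\hat\delta=(\varepsilon'')^2$,
$$y_v=\pi_kz_v+w_v,\qquad \bar y_v=(\text{mean of }X/\hat s\text{ on the block})+\bar w_v .$$
Given $\mathcal G=\sigma(U,X,Y')$, the noises $w_v$ and $\bar w_v$ are independent, with laws $\mathcal N_k=\mathcal N(0,k\,\mathrm{Id}_{F_k})$ and $\mathcal N(0,1/k)$. We write $(w,\bar w)$ for a generic pair with this law.

Let $\nu_k$ be the window law of $y_v$, which is observed. With $\varphi_m$ the characteristic function of $m$, define
$$d_k(m,m')=\int|\varphi_m-\varphi_{m'}|\,d\mathcal N_k,\qquad \mathcal C_k=\{m:\ d_k(m*\mathcal N_k,\nu_k)<h^{1/4}\}.$$
Thus $\mathcal C_k$ consists of the laws on $F_k$ that could have produced the noisy blocks. We *accept* $k$ if
$$\rho(m,\pi_k\hat P)\le1/k\quad\text{for every }m\in\mathcal C_k .$$
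This event is measurable, since $\mathcal C_k$ is weakly open and a countable dense set of laws suffices to test it. Let $\hat k$ be the largest accepted value, or $2$ if there is none.

**Lemma 4.** *One has $\hat k\to_P\infty$. Moreover, let $g_k(x,w,\bar w)$ be $\mathcal G$-measurable functions bounded by a constant $C$, such that $G_k(x)=\mathbb E_{w,\bar w}\,g_k(x,w,\bar w)$ is $C$-Lipschitz on $F_k$. Then, for $k=\hat k$,*
$$\frac1h\int_Jg_k(\pi_kz_v,w_v,\bar w_v)\,dv-(\pi_k\hat P)G_k\to_P0 .$$

*Proof.* Condition on $\mathcal G$. The noises of disjoint blocks are independent. Hence the window average of any function of $(v,w_v,\bar w_v)$ bounded by $C$ has variance at most
$$2C^2k\hat\delta/h\le C^2h \tag{5}$$
for small $\varepsilon$. Applied to characteristic functions, this gives $\mathbb E\,d_k(\pi_k\mu*\mathcal N_k,\nu_k)\le h^{1/2}$. The event
$$\Omega_\varepsilon=\{\pi_k\mu\in\mathcal C_k\text{ for all }k\}$$
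therefore has probability at least $1-\lambda h^{1/4}$, which tends to one.

Fix $k$. From any sequence $\varepsilon\to0$, extract a subsequence along which, almost surely, $\Omega_\varepsilon$ eventually holds and both $\mu$ and $\hat P$ tend to $P_U$. Any choice of $m_\varepsilon\in\mathcal C_k$ then satisfies
$$d_k(m_\varepsilon*\mathcal N_k,\ \pi_kP_U*\mathcal N_k)\to0 .$$
A Gaussian characteristic function has no zero, so $\varphi_{m_\varepsilon}\to\varphi_{\pi_kP_U}$ locally in measure. Lévy's continuity theorem, which needs only almost everywhere convergence to a characteristic function, gives $m_\varepsilon\to\pi_kP_U$. Thus $k$ is eventually accepted. This proves $\hat k\to_P\infty$.

By (5), the maximum over $k$ of the distance between the window average of $g_k$ and $(\pi_k\mu)G_k$ has expectation at most $C\lambda h^{1/2}$. On $\Omega_\varepsilon$, every accepted $k$ satisfies $|(\pi_k\mu)G_k-(\pi_k\hat P)G_k|\le C/k$. The second assertion follows. ∎

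## 6 Local form preserving denoising

A *block rule* $\psi$ assigns to each $y\in F_k$ a possibly random function $\psi(y)$ on $[0,k]$. To apply it in a window, take $k=\hat k$ and cover the window by a grid of blocks of length $k\hat\delta$, with an independent uniform offset. On the part of the block $[v,v+k\hat\delta]$ that lies in the window, return
$$u\longmapsto\hat s\,\Big(\bar y_v+\psi(y_v)\big((u-v)/\hat\delta\big)\Big).$$
The resulting estimator is equivariant. For $Z\sim Q$, the model risk of the rule is
$$R^\ell_k(\psi,Q)=\frac1k\,\mathbb E\int_0^k\ell\big(\bar w+\psi(\pi_kZ+w)(t)-Z^\circ(t)\big)\,dt .$$
Let $b^\ell_k(Q)$ be its infimum over deterministic rules. We define two denoised signals.

- $\hat X^\ell$ uses a deterministic rule with $R_k^\ell(\psi,\hat P)\le b_k^\ell(\hat P)+1/k$. One such rule is fixed for each $k$ and each library element.
- $\tilde X$ uses $\psi(y)=(Z')^\circ$, where $Z'$ is drawn afresh in each block from the posterior
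$$\hat P(dz\mid y)\propto\exp\big(-|y-\pi_kz|^2/2k\big)\,\hat P(dz).$$

**Theorem 2.** *Let $X$ be any ergodically localisable signal, and let $I\subset[0,1]$ be an interval.*

1. *For every loss $\ell$,*
$$\limsup_{\varepsilon\to0}\int_I\mathbb E\,\ell\Big(\frac{\hat X^\ell(u)-X(u)}{s_u}\Big)du\le\int_I\beta_\ell(P_u)\,du .$$
2. *For every $M>0$,*
$$\limsup_{\varepsilon\to0}\int_I\mathbb E\,\ell_M\Big(\frac{\tilde X(u)-X(u)}{s_u}\Big)du\le2\int_I\sigma^2(P_u)\,du .$$
3. *For every admissible scale, $\big(U,\ r_U^{-H_U}\tilde X_{U,r_U}\big)$ converges in law in $[0,1]\times\mathcal E_0$ to $(U,Z)$, where $Z$ has law $P_U$ given $U$.*

The same signal $\tilde X$ satisfies assertion 3 above, at and below the cut-off scale.

The proof has three parts. Lemma 5 shows that the true risk is close to the risk computed under $\hat P$. Lemma 6 compares the latter with the Bayes risk of the true form. Assertion 3 then follows from the exact self-similarity of $\hat P$ at fine scales, and from the error bound at coarse scales.

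We use one elementary fact. Write $V=v+\hat\delta t$, where $v$ is the left end of the block containing $V$. Because the offset is uniform,
$$\text{given }(\mathcal G,Y''),\ (v,t)\text{ is within }\hat k\hat\delta/h\text{ in total variation of the uniform law on }J\times[0,\hat k]. \tag{6}$$

**Lemma 5.** *Let $\psi_k$ be $\mathcal G$-measurable block rules, and let $X^\psi$ be the signal they produce. For every loss $\ell$,*
$$\mathbb E\Big[\ell\Big(\frac{X^\psi(V)-X(V)}{s_V}\Big)\,\Big|\,\mathcal G,Y''\Big]-R^\ell_{\hat k}(\psi_{\hat k},\hat P)\to_P0 .$$

*Proof.* Since $\sup_x|\ell(cx)-\ell(x)|\to0$ as $c\to1$, (4) allows us to replace $s_V$ by $\hat s$. The normalised error is then $\bar w_v+\psi_k(y_v)(t)-z_v^\circ(t)$, with $k=\hat k$. By (6), we may treat $(v,t)$ as uniform.

We next replace $z^\circ$ by $\pi_kz$ in both risks. Let
$$\omega_k(z)=\min\Big(1,\ \sup_{|s|\le1/k}\int_0^1|z(t+s)-z(t)|\,dt\Big).$$
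On each interval $[i,i+1]\subset[0,k]$ with $i$ an integer, the integral of $\min(1,|z^\circ-\pi_kz|)$ is at most $2\omega_k(z(i+\cdot))$. The replacement therefore costs $O(\hat P\omega_k)$ in the model risk and $O(\mu\omega_k+k\hat\delta/h)$ in the true risk. The functions $\omega_k$ are continuous and decrease to $0$. Since $\mu$ and $\hat P$ tend to $P_U$ and $\hat k\to_P\infty$, both costs tend to $0$ in probability.

It remains to apply Lemma 4 to
$$g_k(x,w,\bar w)=\frac1k\int_0^k\mathbb E\,\ell\big(\bar w+\psi_k(x+w)(t)-x(t)\big)\,dt,$$
where the expectation is over the randomness of the rule. Changing $x$ to $x'$ changes $x(t)$ by at most $|x-x'|$. It changes the law of $x+w$ by at most $|x-x'|$ in total variation. Thus $G_k$ has Lipschitz constant at most $\mathrm{Lip}(\ell)+\|\ell\|_\infty$, whatever the rule and whatever $k$. ∎

**Lemma 6.** *Let $Q_n$ be shift-invariant laws on $\mathcal E$ tending to $P$, and let $k_n\to\infty$ be powers of two. Then $\limsup_n b^\ell_{k_n}(Q_n)\le\beta_\ell(P)$.*

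*Proof.* Fix $\eta>0$. Choose $L$ and an equivariant $\phi$ with risk less than $\beta_\ell(P)+\eta$. As $\ell$ is bounded, we may enlarge $L$ slightly and assume that it is a dyadic rational.

By equivariance, $\phi$ is the mean of the observation plus a function of $t$ and the centred observation. This function is a limit in measure of functions of $t$ and finitely many centred dyadic cell averages. We may therefore assume that $\phi$ uses only averages over cells of some fixed dyadic length.

The risk of $\phi$ at a deterministic $z$ is then a bounded continuous function of $z\in\mathcal E$, by the total variation argument of Lemma 5. Its risk under $Q_n$ thus tends to its risk under $P$.

Tile $[0,k_n]$ by intervals of length $L$ and apply $\phi$ on each. On the remainder, use the mean of the block. For large $n$ this is a block rule. By shift invariance, its risk under $Q_n$ exceeds that of $\phi$ by at most $\|\ell\|_\infty L/k_n$. ∎

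This proof also exhibits $\beta_\ell$ as an infimum of continuous functions. The integrands in Theorem 2 are therefore measurable.

**Proof of Theorem 2.** We evaluate all quantities at $V$, which is uniform on $[0,1]$. The indicators $1_I(U)$ and $1_I(V)$ differ with probability $O(h)$.

*Assertion 1.* Apply Lemma 6 along subsequences on which $\hat P\to P_U$ and $\hat k\to\infty$ almost surely. Together with Lemma 5, it bounds the conditional risk by $\beta_\ell(P_U)$ plus a term tending to $0$ in probability. Multiply by $1_I(U)$ and use bounded convergence.

*Assertion 2.* Work in the model $Z\sim\hat P$, $y=\pi_kZ+w$, with $t$ uniform in $[0,k]$. Given $y$, the functions $Z$ and $Z'$ are independent and have the same law. For any deterministic rule $\psi^*$, put
$$a=\psi^*(y)(t)-Z^\circ(t),\qquad a'=\psi^*(y)(t)-(Z')^\circ(t).$$
The error of $\psi^*$ is $\bar w+a$, and that of the posterior draw is $\bar w+a-a'$.

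Let $\tau$ be truncation to $[-\sqrt{M'},\sqrt{M'}]$. Then
$$\ell_M(a-a')\le(\tau a-\tau a')^2+M1_{a^2>M'}+M1_{a'^2>M'} .$$
Conditional independence gives $\mathbb E(\tau a-\tau a')^2\le2\,\mathbb E\ell_{M'}(a)$. Hence
$$\mathbb E\ell_M(a-a')\le2(1+M/M')\,\mathbb E\ell_{M'}(a).$$
Since $\mathbb E|\bar w|\le k^{-1/2}$, the model risk of the posterior draw is at most $2(1+M/M')\,b_k^{\ell_{M'}}(\hat P)+O(k^{-1/2})$. Lemmas 5 and 6 bound the upper limit in assertion 2 by
$$2(1+M/M')\int_I\beta_{\ell_{M'}}(P_u)\,du. \tag{7}$$
Letting $M'\to\infty$ proves the assertion.

We also record a consequence of (7) with $M'=M$. For every $P$, the ratio $\beta_{\ell_M}(P)/M$ is at most $1$. It tends to $0$ as $M\to\infty$, as one sees by using any fixed estimator. Therefore, even when $\sigma^2$ is infinite,
$$(\tilde X(V)-X(V))/s_V\ \text{ is tight as }\varepsilon\to0. \tag{8}$$

*Assertion 3.* Put
$$\hat r=\varepsilon^{\gamma_\varepsilon(\hat H)},\qquad q=\hat r/\hat\delta,\qquad \zeta=\hat r^{-\hat H}\tilde X_{V,\hat r}.$$
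Let $\Phi$ be bounded and uniformly continuous on $\mathcal E_0$, and depend only on the restriction to some $[-R,R]$. Such functions determine convergence in law. By (1), (3), Lemma 2 and Theorem 1, it suffices to prove
$$\mathbb E\big[1_I(U)\big(\Phi(\zeta)-P_U\Phi\big)\big]\to0. \tag{9}$$
We split according to the deterministic function $q_u=r_u/\delta_u$, noting that $q/q_U\to_P1$. Fix a large number $C$.

• *Case $q_U\le C$.* Since $\hat k\to_P\infty$, the interval $T=[V-R\hat r,V+R\hat r]$ lies in a single block and in $J$, except with probability tending to $0$. When it does,
$$\Phi(\zeta)=\Phi\big(q^{-\hat H}Z'(t+q\,\cdot)\big).$$
Use (6), and apply Lemma 4 to
$$g_k(x,w,\bar w)=\frac1k\int_0^k\!\!\int\Phi\big(q^{-\hat H}z(t+q\,\cdot)\big)\,\hat P(dz\mid x+w)\,dt .$$
The Lipschitz condition holds because $g_k$ is a bounded function of $x+w$.

When $x\sim\pi_k\hat P$, the posterior averages to the prior $\hat P$. This prior is shift invariant and exactly $\hat H$-self-similar. Hence $(\pi_k\hat P)G_k=\hat P\Phi$, however small $q$ is. Since $\hat P\Phi-P_U\Phi\to_P0$, this case contributes $o(1)$ to (9).

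• *Case $q_U>C$.* We show that $\hat r^{-\hat H}|\tilde X-X|$ is small on most of $T$. Let $B$ be the set of $u$ at which either $|\tilde X(u)-X(u)|>Ms_u$, or $s_u$ exceeds twice the value of $\hat s$ in the window of $u$. By (8) and (4), $\limsup_\varepsilon\mathbb E|B|$ tends to $0$ as $M\to\infty$. The point $V$ is independent of $B$, so the Hardy–Littlewood maximal inequality gives
$$\mathbb P\big(|B\cap T|>\eta|T|\big)\le C_0\,\mathbb E|B|/\eta$$
for all $\eta>0$, with an absolute constant $C_0$.

It remains to bound $s_u/\hat r^{\hat H}$ on $T\setminus B$. The following statements hold except with probability tending to $0$.

- If $\hat r\le h^2$, then $T\subset J$. On $T\setminus B$ we get $s_u/\hat r^{\hat H}\le2q^{-\hat H}\le2(C/2)^{-H_U/2}$.
- If $\hat r>h^2$, use $s_u\le h^{3H_u}$. By the Lebesgue density theorem, $H_u>3H_V/4$ on a fraction of $T$ tending to one. There, $s_u/\hat r^{\hat H}\le h^{9H_V/4-2\hat H}$, which tends to $0$ in probability.

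Letting $\varepsilon\to0$, then $C\to\infty$, then $M\to\infty$, we conclude that
$$\lim_{C\to\infty}\limsup_{\varepsilon\to0}\mathbb E\Big[1_{q_U>C}\,\big|\Phi(\zeta)-\Phi(\hat r^{-\hat H}X_{V,\hat r})\big|\Big]=0 .$$
By (1), the last argument of $\Phi$ may be replaced by $r_V^{-H_V}X_{V,r_V}$. Now condition on $(U,V)$, which is independent of $X$. Definition 2 replaces the conditional expectation by $P_V\Phi$, and Lemma 2 replaces that by $P_U\Phi$. This proves (9). ∎

The preservation of Hölder exponents sought in [1] follows for signals whose forms have the expected regularity. Let $\mathcal L_0$ be the set of local forms $(H,P)$ whose paths almost surely have local Hölder exponent $H$ at every point.

**Corollary 1.** *Run the scheme with a library that is a dense sequence in $\mathcal L_0$. Let $X$ be ergodically localisable, with $(H_u,P_u)\in\mathcal L_0$ and $\alpha_X(u)=H_u$ almost surely, for almost every $u$. Then Theorem 2 holds, and*
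$$\log(1/\varepsilon)\,\big(\alpha_{\tilde X}(U)-\alpha_X(U)\big)\to_P0 .$$

*Proof.* Density of the library was used only at the points $(H_u,P_u)$. The posterior is absolutely continuous with respect to $\hat P$, and $U$ is almost surely interior to its block and its window. Hence $\alpha_{\tilde X}(U)=\hat H$, and Theorem 1 applies. ∎

This covers, for instance, multifractional Brownian motion with a $C^1$ Hurst function.

**Remark.** Theorem 1 fails without ergodicity: one path of a Brownian motion multiplied by a random constant does not reveal the law of that constant. If $X$ is ergodically localisable conditionally on a random environment, Theorems 1 and 2 apply conditionally. General non-ergodic forms are not treated here.

## 7 Limits of regularity preservation

Denoisers in the following statement may be randomised.

**Theorem 3.**

1. *Let $(H,P)\in\mathcal L$ and $\delta=\varepsilon^{2/(2H+1)}$. Let $X=c+Z$ on $[0,1]$, where $Z\sim P$ is centred on $[0,1]$. For every $\varepsilon$, every loss $\ell$ and every denoiser $\check X$, which may depend on $(H,P)$,*
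$$\sup_{c\in\mathbb R}\int_0^1\mathbb E\,\ell\big(\delta^{-H}(\check X(u)-X(u))\big)\,du\ge\beta_\ell(P).$$

2. *Let $X$ be fBm with spectral density $|\xi|^{-2H-1}$, $0<H<1$, and let $P$ be its law. Put $p=1/(2H+1)$ and $\delta=\varepsilon^{2p}$. Then $\sigma^2(P)=p/\sin(\pi p)$. If $\check X$ is equivariant and $\delta^{-H}\check X_{U,\delta}$ converges in law to $P$ in $\mathcal E_0$, then*
$$\sup_M\liminf_{\varepsilon\to0}\mathbb E\,\ell_M\big(\delta^{-H}(\check X(U)-X(U))\big)\ge\kappa_H\,\sigma^2(P),\qquad \kappa_H=\frac{2\,\Gamma(3/2-p)}{\sqrt\pi\,\Gamma(2-p)} .$$

3. *Let $\log r_\varepsilon/\log\varepsilon\to\infty$. No denoiser makes $r_\varepsilon^{-H}\check X_{U,r_\varepsilon}$ converge in law to $P$ in $\mathcal E_0$ for every Gaussian ergodically localisable signal with constant local form $(H,P)$.*

4. *No denoiser satisfies $\alpha_{\check X}(U)-\alpha_X(U)\to_P0$ for every continuous ergodically localisable signal.*

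By assertion 1, the bound $\beta_\ell$ in Theorem 2 cannot be lowered at any single form, for equivariant denoisers or uniformly in the level $c$. In assertion 2, $\kappa_{1/2}=4/\pi$ and $\kappa_H\to2$ as $H\to0$. Preserving texture thus has a real cost, and 2 is the smallest factor that an equivariant denoiser can guarantee for all forms. We do not claim that 2 is optimal at each fixed form.

Assertion 3 shows that texture cannot be extrapolated beyond polynomial scales. Assertion 4 explains why Corollary 1 needs an assumption linking $\alpha_X$ to the local form. It is of the same nature as the known obstructions to inference on smoothness [18].

## Appendix: proof of Theorem 3

**Proof of assertion 1.** This is the Hunt–Stein averaging argument. After rescaling time by $\delta$ and amplitude by $\delta^H$, the problem is the one defining $\beta_\ell(P)$, with $L=1/\delta$.

Let $\phi$ be any estimator, let $Y$ be the observation when $c=0$, and let $\bar Y$ be its mean. For each $a\in\mathbb R$, the estimator
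$$\phi_a(Y)=\phi\big(Y+(a-\bar Y)dt\big)-(a-\bar Y)$$
is equivariant, so its risk is at least $\beta_\ell(P)$. Its loss equals that of $\phi$ at the level $c=a-\bar Y$. Averaging over $a\in[-C,C]$ gives
$$\beta_\ell(P)\le\sup_c\,\mathrm{risk}(\phi,c)+\|\ell\|_\infty\,\mathbb E\min(1,|\bar Y|/C).$$
Let $C\to\infty$. ∎

**Proof of assertion 2.** The argument is a spectral version of the decomposition in [15]. Rescale as above, and extend $X$ and $Y$ to the whole line as an fBm observed in unit white noise. Write $S(\xi)=|\xi|^{-2H-1}$. Spectral densities are taken with respect to $d\xi/2\pi$.

Fourier transforms of test functions with zero integral are dense in $L^2((1+S)d\xi)$. We may therefore choose test functions $f_n$ of integral one such that $\hat f_n-S/(1+S)\to0$ in that space. The limit $X^*=\lim f_n*Y$ is the Wiener estimate. It is equivariant, and a covariance computation gives two facts.

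- The increments of $X^*$ have spectral density $S^*=S^2/(1+S)$.
- $X^*-X$ is a stationary Gaussian process, independent of $Y$ modulo constants, with variance
$$v=\frac1{2\pi}\int\frac{S}{1+S}\,d\xi=\frac p\pi\,\Gamma(p)\Gamma(1-p)=\frac p{\sin\pi p}.$$

For any equivariant $\check X$, the difference $D=\check X-X^*$ is thus independent of $X^*-X$. Anderson's inequality gives $\sigma^2(P)\ge v$. Using $f_n*Y$ away from the ends of a long interval gives $\sigma^2(P)\le v$.

Let $\mathcal R$ be the left side of the asserted inequality, and assume that it is finite. Choose $\varepsilon_n\to0$ such that the $\ell_n$-risk is at most $\mathcal R+1/n$, and let $T=U/\delta$. Along this sequence $D(T)$ is tight. The class of $D(T+\cdot)$ is tight in $\mathcal E_0$, being a difference of two tight sequences. Together these facts make $D(T+\cdot)$ tight for local convergence in measure, without passing to the quotient.

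Take a subsequential limit $(Z^*,D_\infty)$ of $(X^*(T+\cdot),D(T+\cdot))$. Its law is shift invariant, because $T$ is uniform on an interval whose length tends to infinity. By hypothesis, $Z^*+D_\infty$ has law $P$ modulo constants. By the independence above, $\mathbb ED_\infty(t)^2\le\mathcal R-v$.

Let $m$ be the spectral measure of $D_\infty$, normalised to have mass $2\pi\,\mathbb ED_\infty(t)^2$. For test functions $f$ with zero integral, the triangle inequality gives
$$\|\hat f\|_{L^2(S)}\le\|\hat f\|_{L^2(S^*)}+\|\hat f\|_{L^2(m)} .$$
By density, this extends to indicators of symmetric compact sets that avoid $0$. Lebesgue differentiation then shows that the absolutely continuous part of $m$ has density at least $(\sqrt S-\sqrt{S^*})^2$. Consequently
$$\mathcal R\ge\frac1{2\pi}\int\Big(\frac S{1+S}+(\sqrt S-\sqrt{S^*})^2\Big)d\xi=\frac{2p}\pi\int_0^\infty x^{p-2}\big(1-(1+x)^{-1/2}\big)\,dx ,$$
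where $x=|\xi|^{1/p}$. Integration by parts gives the value $\frac{p}{\pi(1-p)}\mathrm B(p,\frac32-p)=\kappa_Hv$. ∎

The last two proofs use the following standard bound. If two signals are defined on the same probability space, the laws of their observations differ in total variation by at most
$$\mathbb E\|X-X'\|_{L^2}/\varepsilon. \tag{10}$$

**Proof of assertion 3.** Suppose that such a denoiser exists. We shall choose increasing numbers $t_j\ge1$ and numbers $\eta_j>0$ with $\eta_jt_j\le2^{-j-2}$. For $0\le n\le\infty$, let $X_n$ be the centred Gaussian process with stationary increments, $X_n(0)=0$, and spectral density
$$S_n(\xi)=\xi^{-2}\exp\Big(-2\sum_{j\le n}\eta_j(\log|\xi|-t_j)_+\Big).$$
Put $H_n=\frac12+\sum_{j\le n}\eta_j\le\frac34$ and $c_n=\exp\big(2\sum_{j\le n}\eta_jt_j\big)$. Then $S_n(\xi)\le c_n|\xi|^{-2H_n-1}$, and the two sides are equivalent at infinity.

By dominated convergence and Kolmogorov's tightness criterion, $X_n$ is ergodically localisable, with a constant fBm form $(H_n,P_n)$. Also $P_n\to P_\infty$. If the processes are built from the same spectral noise, then
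$$\mathbb E\|X_\infty-X_{n-1}\|_{L^2}^2=O(e^{-t_n}).$$

Suppose that $X_{n-1}$ has been chosen. Take $\varepsilon_n<1/n$ so small that, for this input and $r=r_{\varepsilon_n}$, the law of $r^{-H_{n-1}}\check X_{U,r}$ on $\mathcal E_0$ is within $1/n$ of $P_{n-1}$. Set
$$t_n=3\log(1/\varepsilon_n),\qquad \eta_n=n/\log(1/r_{\varepsilon_n}).$$
The assumption on $r_\varepsilon$ ensures the constraints on $t_n$ and $\eta_n$ when $\varepsilon_n$ is small enough.

Now take the input $X_\infty$. By (10), $r^{-H_{n-1}}\check X_{U,r}$ converges in law to $P_\infty$ along $(\varepsilon_n)$. But this variable equals $r^{-H_\infty}\check X_{U,r}$, which is tight by hypothesis, multiplied by $r^{H_\infty-H_{n-1}}\le e^{-n}$. It therefore tends to $0$, a contradiction. ∎

**Proof of assertion 4.** Suppose that such a denoiser exists. Let $B$ be a Brownian motion. Let $g_j$ be the sum of $j$ tent functions of half-width $b_j\le2^{-j}$ and height $b_j^{1/4}$, centred at the points $(i-\frac12)/j$, $1\le i\le j$. Put $X_n=B+\sum_{j\le n}g_j$.

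For finite $n$, the signal $X_n$ has Brownian local form and $\alpha_{X_n}\equiv1/2$. There is thus $\varepsilon_n<1/n$ for which $\mathbb P(\alpha_{\check X}(U)>3/8)\ge1/2$ with input $X_n$. Choose the $b_j$ inductively, so small that for every $n$
$$\mathrm{Lip}(g_1+\dots+g_{n-1})\le b_n^{-1/2},\qquad \sum_{j>n}b_j^{1/4}\le\min(b_n,\varepsilon_n/n).$$

The signal $X_\infty$ is continuous. Across half of a tent of $g_j$, its increment is $b_j^{1/4}+O(b_j^{1/3})$ almost surely. Every interval contains such tents for all large $j$, so $\alpha_{X_\infty}\le1/4$ everywhere.

By the Borel–Cantelli lemma, almost every $u$ is at distance at least $j^{-3}$ from the support of $g_j$ for all large $j$. Within distance $r$ of such a point, $\sum_jg_j$ is a fixed Lipschitz function plus terms of index $j\ge r^{-1/3}$, whose total height is $o(r)$. Hence $X_\infty$ is ergodically localisable, with Brownian local form.

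By (10), at level $\varepsilon_n$ and with input $X_\infty$, we have $\mathbb P(\alpha_{\check X}(U)>3/8)\ge1/2-1/n$. This contradicts the assumed property. ∎
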